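\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ov}{ov}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\SN}{\mathbf{S}_N}
\newcommand{\CN}{\hat{\mathbf{C}}_N}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Exact recovery of the data from regularized Maronna's M-estimators of covariance matrices}
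\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the numbers of variables $N$ and samples $n$ grow together, regularized Maronna's M-estimators approach regularized sample covariance matrices, which do not retain individual samples. We ask how much of the data survives in the vanishing difference, and show that all of it does. Let $N/n\to c$, with $2/c$ not an integer. For analytic, strictly decreasing weight functions, the estimators at any $k$ regularization parameters almost surely determine every sample, up to order and phase, if and only if $k\ge\max\{2,2/c\}$. Finite precision is then studied for Gaussian data with $c>1$: one M-estimator and the sample covariance matrix reveal nearly all samples if they are known to accuracy $o(N^{-3/2})$, and this rate cannot be improved. Huber's estimator behaves differently. With a standard calibration, it equals a regularized sample covariance matrix on clean data with probability tending to one. When it down-weights a cluster of outliers, a few regularization parameters determine each outlier and the uncontaminated sample covariance matrix, but not the legitimate samples.
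\end{abstract}

\section{Introduction}
Many methods in signal processing access the data $\Y=[\y_1,\ldots,\y_n]$ only through an estimate of their $N\times N$ covariance matrix. The standard choice is the sample covariance matrix (SCM) $\SN=\frac1n\Y\Y^\dagger$. It is shrunk towards the identity when samples are scarce, giving the regularized SCM (RSCM) \cite{LW}, and replaced by an M-estimator when outliers are feared \cite{Maronna,Tyler87}. Regularized M-estimators combine the two remedies \cite{OT}.

Random matrix theory has given a consistent picture of these estimators. On clean data with $N$ and $n$ comparable, Maronna's estimator is close in spectral norm to a multiple of the SCM \cite{CPS}; related equivalents are known for regularized Tyler's estimators \cite{CM} and for contaminated data \cite{MCM}. Auguin, Morales-Jimenez, McKay and Couillet \cite{AMMC} proved that regularized Maronna's estimators approach RSCMs uniformly over compact ranges of the regularization parameter $\rho$. They deduced that Huber-type and Tyler-type weights perform equally well on clean data once $\rho$ is tuned. Non-asymptotic results for wider classes of distributions have since been obtained \cite{LC,RKN}.

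The SCM has one further property: it forgets the individual samples, being unchanged when $\Y$ is replaced by $\Y\mb U$ with $\mb U$ unitary. The same is true of any number of RSCMs. It is natural to ask whether this property passes through the equivalence of \cite{AMMC}. If a regularized M-estimator is computed for a few values of $\rho$, as it is during calibration, what do these matrices retain about the samples? To our knowledge, this question has not been considered.

In this article, we will show that they retain the entire data set. First, we will find the number of regularization parameters needed for exact recovery, which is about $2n/N$ and thus bounded in the large-dimensional regime. Second, in the under-sampled case, we will find the accuracy at which the samples become visible. Finally, we will show that Huber's estimator, although asymptotically equivalent to Tyler's on clean data, exposes only the samples that it down-weights.

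The closest statistical work concerns the joint diagonalization of two scatter matrices \cite{ICS}. For affine equivariant estimators this is uninformative when samples are scarce, since all such estimators are then proportional to the SCM \cite{Tyler10}. Reconstruction of data from released quantities has been studied for linear queries \cite{DN} and for neural networks \cite{Haim,WLL,Shen}. As in \cite{WLL}, we reduce it to a tensor decomposition. The available uniqueness theorems, however, do not settle our problem. Kruskal's criterion \cite{Kruskal} would need more than $2(n-N)$ estimators. Results for generic tensors \cite{Strassen,AB,MM} exclude a null set of factors, and since the weights of an M-estimator are functions of the samples, our factors always lie in a null set. Our main step removes this obstacle by varying the shrinkage target.

\emph{Notation:} $\K$ is $\mathbb R$ or $\mathbb C$, and $N,n\ge2$. We write $\mb A^\dagger$, $\mb A^+$ and $\|\mb A\|$ for the conjugate transpose, pseudo-inverse and spectral norm, $\e_i$ for canonical basis vectors, and $c_N\triangleq N/n$. ``Almost every'' and ``null'' refer to Lebesgue measure. The symbols $O_P$ and $o_P$ denote orders in probability.

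\section{Review of regularized M-estimators}
\subsection{General form of the estimators}
For $\rho\in(0,1)$, the estimator $\CN(\rho)$ is the unique positive definite solution \cite{OT} of
\begin{equation}\label{eq:def}
\Z=\frac{1-\rho}{n}\sum_{i=1}^n u\Big(\frac1N\y_i^\dagger\Z^{-1}\y_i\Big)\y_i\y_i^\dagger+\rho\I_N .
\end{equation}
We call $d_i=\frac1N\y_i^\dagger\CN(\rho)^{-1}\y_i$ the distance of the $i$-th sample and $w_i=u(d_i)$ its weight.

\begin{assumption}
The function $u:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing, and $\phi(x)\triangleq xu(x)$ is strictly increasing.
\end{assumption}
\begin{assumption}
The function $u$ is real analytic on a neighborhood of $[0,\infty)$, and $u'<0$ on $(0,\infty)$.
\end{assumption}

The two examples compared in \cite{AMMC}, and called there Tyler's and Huber's estimators, are
\[
u_{\rm M\text{-}Tyler}(x)=K\frac{1+t}{t+x},\qquad
u_{\rm M\text{-}Huber}(x)=K\min\Big\{1,\frac{1+t}{t+x}\Big\},\qquad K,t>0 .
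\]
We keep these names. Both functions satisfy Assumption 1, and only the first satisfies Assumption 2.

\subsection{Asymptotic equivalent form and the recovery problem}
Under an outlier-free model with $c_N\to c$ and $\sup\phi<1/c$, \cite[Theorem 2]{AMMC} provides deterministic scalars $v_\rho$ such that
\begin{equation}\label{eq:equiv}
\sup_{\rho\in\mathcal I}\big\|\CN(\rho)-(1-\rho)v_\rho\SN-\rho\I_N\big\|\to0
\end{equation}
almost surely, for compact $\mathcal I\subset(0,1]$. To first order, the estimators are thus functions of the SCM alone. Exactly, they are functions of the unordered collection of the matrices $\y_i\y_i^\dagger$, and this collection is the most that can be recovered.

\begin{definition}
Two data matrices are equivalent if they differ by a permutation of the columns and by multiplication of each column by a scalar of modulus one. A family of statistics determines $\Y$ if every $\Y'\in\K^{N\times n}$ on which they take the same values is equivalent to $\Y$.
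\end{definition}

Throughout, $u$, $n$ and distinct parameters $\rho_1,\ldots,\rho_k\in(0,1)$ are known and do not depend on the data. We denote by $d_{ij}$ and $w_{ij}$ the distance and weight of $\y_i$ at $\rho_j$, and set $\W(\Y)=[w_{ij}]\in\mathbb R^{n\times k}$. Knowing the estimators amounts to knowing
\begin{equation}\label{eq:A}
\mb A_j\triangleq\frac{n}{1-\rho_j}\big(\CN(\rho_j)-\rho_j\I_N\big)=\sum_{i=1}^n w_{ij}\y_i\y_i^\dagger,\qquad j=1,\ldots,k .
\end{equation}

\section{Data recovery: Exact case}\label{sec:exact}
The proofs for this section are given in Appendix \ref{app:exact}.

\subsection{Number of estimators required}
\begin{theorem}\label{th:main}
Let Assumptions 1--2 hold. For almost every $\Y\in\K^{N\times n}$:
\begin{enumerate}[a.]
\item The matrices $\CN(\rho_1),\ldots,\CN(\rho_k)$ determine $\Y$ if $k\ge2$ and either $n\le N$, or
\begin{equation}\label{eq:range}
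N\ge10k^2\quad\text{and}\quad n<k\Big\lfloor\frac{N-k}{2}\Big\rfloor .
\end{equation}
\item They are shared by a continuum of inequivalent data matrices if $k=1$ or $n>k(N+1)/2$.
\end{enumerate}
For $k\ge2$, both statements remain true when $\CN(\rho_1)$ is replaced by the SCM.
\end{theorem}

The two bounds on $n$ differ by $O(k^2)$, which gives a sharp threshold in the large-dimensional regime.

\begin{corollary}\label{cor}
Let Assumptions 1--2 hold, let $\Y$ have a density, and let $c_N\to c\in(0,\infty)$ with $2/c\notin\{2,3,\ldots\}$. Define
\[
k^\star(c)\triangleq\max\{2,\lceil 2/c\rceil\}.
\]
For fixed $k$ and all large $N$, the $k$ estimators determine $\Y$ with probability one if $k\ge k^\star(c)$, and with probability zero otherwise.
\end{corollary}

No independence or moment condition is involved, so clean, heavy-tailed and contaminated models with a density are all covered. For Gaussian data, (\ref{eq:equiv}) and Corollary \ref{cor} hold together: the error terms in (\ref{eq:equiv}) vanish, yet they encode every sample. The first estimator leaves a continuum of possibilities, and each one accounts for about $N/2$ samples, as many as its number of entries permits.

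\begin{remark}
A null set has to be excluded. If the samples have equal norms and $\SN$ is a multiple of $\I_N$, then all the estimators are multiples of $\I_N$ and are unchanged when the data are rotated.
\end{remark}

\subsection{Genericity of the weights}
Theorem \ref{th:main} rests on the following result. It says that, for any property that does not depend on the basis of $\K^N$, the weights behave as if they had been drawn independently of the data.

\begin{proposition}\label{pr:generic}
Let Assumptions 1--2 hold, with $k\ge2$, $N\ge10k^2$ and $4k\le n\le kN/2$. Let $\mathcal B\subset\K^{N\times n}\times\mathbb R^{n\times k}$ be a null Borel set which is invariant under $(\Y,\W)\mapsto(\mb B\Y,\W)$ for all invertible $\mb B$. Then $(\Y,\W(\Y))\notin\mathcal B$ for almost every $\Y$.
\end{proposition}

Regularization is essential here. The weights of a non-regularized Maronna's estimator are unaffected by $\Y\mapsto\mb B\Y$. In (\ref{eq:def}), this transformation acts as a change of shrinkage target, and we prove that such changes move the $nk$ weights in every direction.

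\subsection{Recovery algorithm}
When $n\le N$, the samples are eigenvectors of $\mb A_2\mb A_1^+$, as in Jennrich's method \cite{Harshman}. When $n>N$, Theorem \ref{th:main} gives no efficient procedure. With a finer grid of parameters, De Lathauwer's method \cite{DL} becomes applicable.

\begin{proposition}\label{pr:alg}
Let Assumptions 1--2 hold, $c_N\to c\in(0,\infty)$ and $k=n$. For large $N$, almost every $\Y$ can be computed from the $k$ estimators, up to equivalence, by solving linear systems and eigenvalue problems of polynomial number and size, and evaluating $\phi^{-1}$ at $n$ points.
\end{proposition}

\section{Data recovery: Finite-precision case}\label{sec:prec}
Exact recovery could conceivably require an unrealistic number of digits. We now show that it does not in the under-sampled case, using the two matrices compared in (\ref{eq:equiv}). The proofs are given in Appendix \ref{app:prec}.

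\begin{assumption}
The $\y_i$ are independent $\mathcal{CN}(\mb 0,\mb C_N)$ vectors, the eigenvalues of $\mb C_N$ stay in a compact subset of $(0,\infty)$, and $c_N\to c\in(1,\infty)$.
\end{assumption}

Fix $\rho\in(0,1)$ and suppose that we are given Hermitian matrices with
\begin{equation}\label{eq:noise}
\|\tilde{\mb S}-\SN\|\le\eta_N,\qquad\|\tilde{\mb C}-\CN(\rho)\|\le\eta_N ,
\end{equation}
where $\eta_N>0$ and the errors may depend on the data. Write the part of $\tilde{\mb S}$ associated with its $n$ largest eigenvalues as $\tilde{\mb L}\tilde{\mb L}^\dagger$, with $\tilde{\mb L}\in\mathbb C^{N\times n}$. Let $\tilde{\mb U}$ be any unitary eigenvector matrix of $\tilde{\mb L}^+(\tilde{\mb C}-\rho\I_N)\tilde{\mb L}^{+\dagger}$, and set
\[
\hat\Y\triangleq\sqrt n\,\tilde{\mb L}\tilde{\mb U}.
\]
This procedure does not use the function $u$. We compare two data sets through their overlap
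\[
\ov(\Y,\Y')\triangleq\frac1n\sum_{i=1}^n\max_l\frac{|\y_i^\dagger\y_l'|^2}{\|\y_i\|^2\|\y'_l\|^2}\in[0,1].
\]

\begin{theorem}\label{th:prec}
Let Assumptions 1--3 hold.
\begin{enumerate}[a.]
\item If $N^{3/2}\eta_N\to0$, then $\ov(\Y,\hat\Y)\to1$ in probability, uniformly over the matrices satisfying (\ref{eq:noise}). The same holds, uniformly, for all $\Y'\in\mathbb C^{N\times n}$ whose SCM and M-estimator satisfy (\ref{eq:noise}). If $N^{5/2}\eta_N\to0$, then $\max_i\|\hat\y_i-\y_i\|/\|\y_i\|\to0$ in probability, after adjusting order and phases.
\item If $N^{3/2}\eta_N\to\infty$, then with probability tending to one there is a data matrix $\Y'$ with exactly the same SCM as $\Y$, with an M-estimator within $\eta_N$ of $\CN(\rho)$, and with $\ov(\Y,\Y')=o_P(1)$.
\end{enumerate}
\end{theorem}

Below the threshold, every data set compatible with the two matrices has nearly the same samples as $\Y$. Above it, one of them is asymptotically orthogonal to $\Y$, sample by sample. The exponent has a simple origin. The weights fluctuate on the scale $N^{-1/2}$ (see \cite{RKN}), so that neighboring weights are about $N^{-3/2}$ apart, and a sample can be isolated once its weight is resolved from the others.

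\section{Data recovery: Huber's estimator with outliers}\label{sec:huber}
We now take $u=u_{\rm M\text{-}Huber}$, which is constant on $[0,1]$. The proofs are given in Appendix \ref{app:huber}.

\subsection{Exact form under the outlier data model}
Let the first $m=\epsilon_nn$ samples be outliers, with $\epsilon_n\to\epsilon\in[0,1)$ and $c_N\to c\in(0,\infty)$. The legitimate samples contribute $\SN^0\triangleq\frac1n\sum_{i>m}\y_i\y_i^\dagger$ to the SCM. Denote by $\mathcal E$ the set of data matrices with nonzero columns for which exactly the outliers are down-weighted, in the sense that
\[
d_{ij}>1\ \text{ for } i\le m,\qquad d_{ij}<1\ \text{ for } i>m,\qquad j=1,\ldots,k .
\]
The next result uses the Gaussian case of the contamination model of \cite{AMMC}, and the calibration of $K$ adopted there.

\begin{proposition}\label{pr:huber}
Let $K=\min\{1,1/c_N\}$ and fix $\rho_1,\ldots,\rho_k$. Let the samples be independent, with law $\mathcal{CN}(\mb0,\mb D_N)$ for $i\le m$ and $\mathcal{CN}(\mb0,\mb C_N)$ for $i>m$, where $\frac1N\tr\mb C_N=1$ and $\sup_N\|\mb C_N\|<\infty$.
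\begin{enumerate}[a.]
\item If $m=0$, then $\CN(\rho_j)=(1-\rho_j)K\SN+\rho_j\I_N$ for all $j$, with probability tending to one.
\item There are $\epsilon_0,\lambda_0>0$ such that $\mathbb P(\Y\in\mathcal E)\to1$ whenever $\epsilon<\epsilon_0$ and $\mb D_N\succeq\lambda_0\I_N$.
\end{enumerate}
\end{proposition}

On clean data, Huber's estimator thus carries no information beyond the SCM.

\subsection{Recovery of the outliers}
\begin{theorem}\label{th:huber}
Let $K,t>0$, $\epsilon\in(0,1)$, and let $k$ be fixed. For large $N$ and almost every $\Y\in\mathcal E$:
\begin{enumerate}[a.]
\item If $k\ge3$ and $k>1+2\epsilon/c$, then every $\Y'\in\mathcal E$ with the same $k$ estimators has the same outliers, up to order and phases, and the same matrix $\SN^0$.
\item If $k<1+2\epsilon/c$ and $c<1-\epsilon$, then the estimators are shared by elements of $\mathcal E$ with a continuum of inequivalent sets of outliers.
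\item For every $k$, the estimators are unchanged when $[\y_{m+1},\ldots,\y_n]$ is multiplied on the right by a unitary matrix close enough to the identity.
\end{enumerate}
\end{theorem}

In particular, for $\epsilon<c$, three contaminated Huber's estimators determine the uncontaminated matrix $\SN^0$ exactly.

\section{Discussion and concluding remarks}
We have shown that estimators which are asymptotically equivalent can hold very different information. On the same clean Gaussian data, a bounded number of Tyler's estimators determine every sample, whereas Huber's estimators determine only the SCM. Under contamination, the samples that Huber's estimator singles out for down-weighting are the ones it discloses. This matters when covariance estimates are shared in place of raw data: for $c>1$, one M-estimator and the SCM, stored with $O(\log N)$ digits per entry, suffice to reconstruct all the samples.

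Some questions remain. Theorem \ref{th:main} leaves a window of $O(k^2)$ values of $n$ undecided. For $c<1$, we know neither an efficient algorithm using only $k^\star(c)$ estimators nor the accuracy that recovery requires. We have also not shown that the rate $N^{-5/2}$, which suffices to recover every sample in Theorem \ref{th:prec}, is necessary.

\appendix[Proofs]
\subsection{Preliminary lemmas}\label{app:prelim}
We work with an extension of (\ref{eq:def}) that has a general target and some samples of constant weight:
\begin{equation}\label{eq:ext}
\Z=\frac{1-\rho}{n}\Big(\sum_{i=1}^m u\big(\tfrac1N\y_i^\dagger\Z^{-1}\y_i\big)\y_i\y_i^\dagger+\mb X\mb X^\dagger\Big)+\rho\mb T .
\end{equation}
Here $\Y\in\K^{N\times m}$ has nonzero columns, $\mb X\in\K^{N\times(n-m)}$ and $\mb T\succ0$. These triples form a connected open set. Equation (\ref{eq:def}) is the case $m=n$, $\mb T=\I_N$. We often use the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

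Let $\mathcal X=(-\infty,\log u(0)]^m$. For $\x\in\mathcal X$, let $\Z(\x)$ be the right-hand side of (\ref{eq:ext}) with weights $e^{x_i}$, and define
\[
\ell_i(\x)=\log\big(\tfrac1N\y_i^\dagger\Z(\x)^{-1}\y_i\big),\qquad
\psi(s)=\log u(e^s),\qquad\Phi_i(\x)=\psi(\ell_i(\x)).
\]
Solutions of (\ref{eq:ext}) correspond to fixed points of $\Phi:\mathcal X\to\mathcal X$. By Assumption 1, $\psi$ is $1$-Lipschitz. Differentiation gives
\[
\frac{\partial\ell_i}{\partial x_l}=-M_{il},\qquad M_{il}\triangleq\frac{|P_{il}|^2}{P_{ii}},\qquad
P_{il}\triangleq\frac{1-\rho}{n}e^{(x_i+x_l)/2}\y_i^\dagger\Z(\x)^{-1}\y_l .
\]
Put $b=(1-\rho)u(0)\|\mb T^{-1/2}\Y\|^2/n$ and $\kappa=b/(b+\rho)<1$. The following lemma is a variant of the contraction argument of \cite{LC}.

\begin{lemma}\label{le:contr}
Under Assumption 1, the row sums of $\mb M$ are at most $\kappa$ on $\mathcal X$. The map $\Phi$ has a unique fixed point $\x^\star$, and
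\begin{equation}\label{eq:resid}
\|\x^\star-\x\|_\infty\le(1-\kappa)^{-1}\|\Phi(\x)-\x\|_\infty,\qquad\x\in\mathcal X .
\end{equation}
The fixed point is continuous in $(\Y,\mb X,\mb T)$, and analytic under Assumption 2.
\end{lemma}
\begin{proof}
The matrix $\mb Q=\frac{1-\rho}n\sum_ie^{x_i}\y_i\y_i^\dagger$ satisfies $\mb Q\preceq b\mb T$, so $\Z(\x)\succeq\mb Q+\rho\mb T\succeq\mb Q/\kappa$. Hence $0\preceq\mb P\preceq\kappa\I$ and $\sum_lM_{il}=(\mb P^2)_{ii}/P_{ii}\le\kappa$. Thus $\Phi$ is a $\kappa$-contraction for $\|\cdot\|_\infty$, which gives the fixed point, (\ref{eq:resid}) and continuity. Under Assumption 2, let $\bm\Theta=\diag(-\psi'(\ell_i))$, whose diagonal entries lie in $(0,1]$. The Jacobian of $\x-\Phi(\x)$ is the invertible matrix $\I-\bm\Theta\mb M$, and the analytic implicit function theorem applies.
\end{proof}

\begin{lemma}\label{le:det}
Let $f_1,\ldots,f_k$ be linearly independent real analytic functions near $0$. Let $\mu_1(\delta),\ldots,\mu_k(\delta)$ have distinct positive limits $\mu_j$ as $\delta\downarrow0$. Then $\det[f_r(\delta\mu_j(\delta))]_{r,j}\neq0$ for all small $\delta>0$.
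\end{lemma}
\begin{proof}
After row operations, $f_r(z)=z^{\nu_r}(1+O(z))$ with $\nu_1<\cdots<\nu_k$. The determinant is then $\delta^{\sum_r\nu_r}(\det[\mu_j^{\nu_r}]+o(1))$. By Descartes' rule of signs, a nonzero polynomial with at most $k$ monomials has fewer than $k$ positive roots, so $\det[\mu_j^{\nu_r}]\ne0$.
\end{proof}

To $\Y\in\K^{N\times m}$ and an arbitrary $\W\in\mathbb R^{m\times k}$ with rows $\w_i$, associate the tensor $\sum_i\y_i\y_i^\dagger\otimes\w_i$. We call $(\Y,\W)$ \emph{rigid} if its $m$ terms are nonzero and every pair of the same size with the same tensor has the same terms, up to order. The non-rigid pairs form a semialgebraic, hence Borel, set which is invariant under $\Y\mapsto\mb B\Y$ for invertible $\mb B$.

\begin{lemma}\label{le:rigid}
If $k\ge2$ and $m<k\lfloor(N-k)/2\rfloor$, then almost every pair $(\Y,\W)$ is rigid.
\end{lemma}

We use the following theorem of Massarenti and Mella \cite[Theorem 1.5]{MM}. Let $\mathcal V\subset\mathbb P^R$ be an irreducible complex variety of dimension $v$, contained in no hyperplane, with non-degenerate Gauss map. Suppose that $(m+1)v+m\le R$ and that the $(m+1)$-th secant variety has dimension $(m+1)v+m$. Then a general point of the $m$-th secant variety lies on only one $(m-1)$-plane spanned by $m$ points of $\mathcal V$.

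Dimension statements of the required kind go back to \cite{Strassen}, and \cite{AB} gives a sharper one for symmetric slices. We include a short argument that covers both fields. As in \cite{AB}, it assigns $k$ points to every two coordinates.

\begin{proof}
Let $g=\lfloor(N-k)/2\rfloor$ and write $\mathbb C^N=V_0\oplus V_1\oplus\cdots\oplus V_g$, where $\dim V_a=2$ for $a\ge1$ and $V_0$ has basis $\e_1,\ldots,\e_{N-2g}$. For $1\le a\le g$ and $1\le i\le k$, put $\y_{ai}=\p_{ai}+\e_i$, with $\p_{a1},\ldots,\p_{ak}\in V_a$ pairwise independent. Take generic $\w_{ai}\in\mathbb C^k$; in particular, $(\w_{ai})_i$ is a basis for each $a$. We claim that in any relation
\begin{equation}\label{eq:rel}
\sum_{a,i}\big(\bm\alpha_{ai}\otimes\y_{ai}\otimes\w_{ai}+\y_{ai}\otimes\bm\beta_{ai}\otimes\w_{ai}+\y_{ai}\otimes\y_{ai}\otimes\bm\gamma_{ai}\big)=0,
\end{equation}
each of the $gk$ summands is zero. A superscript $a$ will denote the component in $V_a$.

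For distinct $a,b\ge1$, the component of (\ref{eq:rel}) in $V_a\otimes V_b\otimes\mathbb C^k$ is
\[
\sum_i\bm\alpha^a_{bi}\otimes\p_{bi}\otimes\w_{bi}+\sum_i\p_{ai}\otimes\bm\beta^b_{ai}\otimes\w_{ai}=0 .
\]
This linear system has only the zero solution. Indeed, that is a Zariski open condition on the $\w$'s, so it suffices to check it when $\w_{bi}=\w_{ai}+\w_{a,i-1}$, with indices modulo $k$. The coefficient of $\w_{ai}$ then reads
\[
\bm\alpha^a_{bi}\otimes\p_{bi}+\bm\alpha^a_{b,i+1}\otimes\p_{b,i+1}+\p_{ai}\otimes\bm\beta^b_{ai}=0 .
\]
Reducing the first factor modulo $\p_{ai}$ shows that $\bm\alpha^a_{bi}$ and $\bm\alpha^a_{b,i+1}$ are multiples of $\p_{ai}$. Thus $\bm\alpha^a_{bi}$ is a multiple of both $\p_{ai}$ and $\p_{a,i-1}$, so it vanishes, and then so does $\bm\beta^b_{ai}$. We conclude that $\bm\alpha_{ai},\bm\beta_{ai}\in V_a\oplus V_0$.

Fix $a$ and drop it from the subscripts. The component in $V_a\otimes V_0\otimes\mathbb C^k$ is now
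\[
\sum_i\big(\bm\alpha_i^a\otimes\e_i\otimes\w_i+\p_i\otimes\bm\beta^0_i\otimes\w_i+\p_i\otimes\e_i\otimes\bm\gamma_i\big)=0 .
\]
Write $\bm\beta_i^0=\sum_lB_{li}\e_l$ and $\bm\gamma_l=\sum_iG_{li}\w_i$. For $l\ne i$, the coefficient of $\e_l\otimes\w_i$ is $B_{li}\p_i+G_{li}\p_l$, the second term being absent if $l>k$. All these $B_{li}$ and $G_{li}$ therefore vanish. So $\bm\gamma_i$ is a multiple of $\w_i$, and we may absorb it into $\bm\alpha_i$ and assume $\bm\gamma_i=0$. The coefficient of $\e_i\otimes\w_i$ then gives $\bm\alpha_i^a=s_i\p_i$ and $\bm\beta_i^0=-s_i\e_i$ for some scalar $s_i$. In the same way, the component in $V_0\otimes V_a\otimes\mathbb C^k$ gives $\bm\alpha^0_i=s_i'\e_i$ and $\bm\beta_i^a=-s_i'\p_i$. The component in $V_a\otimes V_a\otimes\mathbb C^k$ is $\sum_i(s_i-s_i')\p_i\otimes\p_i\otimes\w_i=0$, so $s_i=s_i'$. Hence $\bm\alpha_i=s_i\y_i=-\bm\beta_i$, which proves the claim.

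Let $\mathcal V$ be the projective variety of the complex tensors $\y\otimes\y'\otimes\w$ if $\K=\mathbb C$, and of the tensors $\y\otimes\y\otimes\w$ if $\K=\mathbb R$, viewed inside its linear span. By the claim, its affine tangent spaces at some $m+1\le gk$ points are independent. Terracini's lemma then gives both dimension conditions of the Massarenti--Mella theorem. The Gauss map is non-degenerate because $\mathcal V$ is smooth and not linear \cite{Zak}.

A sum of $m$ general terms thus lies on only one $(m-1)$-plane spanned by $m$ points of $\mathcal V$. By the trisecant lemma \cite{CC}, the span of $m\le\operatorname{codim}\mathcal V$ general points contains no other point of $\mathcal V$. By dimension, the sum is not on the $(m-1)$-th secant variety. Its decomposition into at most $m$ terms is therefore unique, for all factors outside the zero set of a nonzero polynomial. This polynomial remains nonzero on the real form given by $\y'=\bar\y$, $\y\in\K^N$, $\w\in\mathbb R^k$, which proves the lemma.
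\end{proof}

\subsection{Proofs of the results in Section \ref{sec:exact}}\label{app:exact}
\subsubsection{Proposition \ref{pr:generic}}
Let $\W(\Y,\mb X,\mb T)\in\mathbb R^{m\times k}$ collect the weights of the solutions $\Z_j$ of (\ref{eq:ext}) at the parameters $\rho_j$. We prove the following more general statement, which is needed for Theorem \ref{th:huber}. If $k\ge2$, $N\ge10k^2$, $4k\le m\le kN/2$, and $\mathcal B\subset\K^{N\times m}\times\mathbb R^{m\times k}$ is an invariant null Borel set, then
\begin{equation}\label{eq:gen}
(\Y,\W(\Y,\mb X,\I_N))\notin\mathcal B\quad\text{for almost every }(\Y,\mb X).
\end{equation}

\emph{Step 1: varying the target.} Differentiating the fixed-point equation at $\rho_j$ in a direction $\dot{\mb T}$ gives
\[
(\I-\bm\Theta\mb M)\dot\x=\bm\Theta\Big[\frac{\rho_j}{Nd_{ij}}\y_i^\dagger\Z_j^{-1}\dot{\mb T}\Z_j^{-1}\y_i\Big]_{i\le m}.
\]
Both $\bm\Theta$ and $\I-\bm\Theta\mb M$ are invertible. The derivative of $\W$ in $\mb T$ is therefore onto $\mathbb R^{m\times k}$ provided that
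\begin{equation}\label{eq:indep}
\text{the $mk$ matrices }\ \Z_j^{-1}\y_i\y_i^\dagger\Z_j^{-1}\ \text{ are linearly independent.}
\end{equation}

\emph{Step 2: one data set satisfying (\ref{eq:indep}).} We first find $F\subset\mathbb Z/m\mathbb Z$ such that
\[
F=-F,\qquad|F|\le N,\qquad|F\cap(F+h)|\ge4k\ \text{ for all }h .
\]
If $m\le N$, take the whole group. Otherwise, let $F=F_1\cup F_2$, with $F_1=\{-2k^2,\ldots,2k^2\}$ and $F_2=\{rk:|r|\le\lceil m/(2k)\rceil\}$. Then $|F|\le4k^2+3+m/k\le N$. The set $F_2$ meets every run of $k$ consecutive residues, and $F_1+h$ contains $4k$ disjoint such runs, so the last condition holds too.

Choose $\sigma_a>0$ for $a\in F$, with $\sigma_a=\sigma_b$ exactly when $a=\pm b$. Let $\zeta$ be a primitive $m$-th root of unity, and take $\mb X=0$, $\mb T=\I_N$ and
\[
\y_i=\big(\sqrt{\delta\sigma_a}\,\zeta^{ia}\big)_{a\in F},\qquad i=1,\ldots,m,
\]
padded with zeros. These vectors have a real Gram matrix, so a unitary transformation maps them into $\mathbb R^N$. Such a transformation preserves (\ref{eq:indep}), and the example serves for both fields.

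If $\x$ has equal entries, then $\Z(\x)$ is diagonal and $\Phi(\x)$ has equal entries. Hence all samples receive the same weight $\omega_j(\delta)$ at $\rho_j$, and $\omega_j(\delta)\to u(0)$ as $\delta\downarrow0$. On the coordinates in $F$,
\[
\Z_j=\rho_j\diag\big(1+\delta\mu_j(\delta)\sigma_a\big),\qquad\mu_j(\delta)=\frac{(1-\rho_j)m\,\omega_j(\delta)}{\rho_jn},
\]
and the $\mu_j(\delta)$ have distinct positive limits.

Suppose that $\sum_{i,j}\beta_{ij}\rho_j^2\Z_j^{-1}\y_i\y_i^\dagger\Z_j^{-1}=0$, and put $\hat\beta_j(h)=\sum_i\beta_{ij}\zeta^{ih}$. For $a\in F\cap(F+h)$, the entry $(a,a-h)$ gives
\[
\sum_{j=1}^k\hat\beta_j(h)f_{a,h}(\delta\mu_j(\delta))=0,\qquad f_{a,h}(z)\triangleq\frac1{(1+\sigma_az)(1+\sigma_{a-h}z)} .
\]
For fixed $h$, the functions $f_{a,h}$ have at least $2k$ distinct poles in total, and at most two each. A basis of their span, extracted from them, must exhibit all these poles, so it has at least $k$ elements. By Lemma \ref{le:det}, for small $\delta$ we get $\hat\beta_j(h)=0$ for all $j$ and $h$. Fourier inversion gives $\beta_{ij}=0$, which is (\ref{eq:indep}).

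\emph{Step 3: returning to the identity target.} The analytic map $(\Y,\mb X,\mb T)\mapsto(\Y,\W(\Y,\mb X,\mb T))$ is a submersion at one point, by Steps 1--2, and hence outside a closed null set. The preimage of $\mathcal B$ is therefore null. By Fubini's theorem, there is a target $\mb T$ such that $(\Y,\W(\Y,\mb X,\mb T))\notin\mathcal B$ for almost every $(\Y,\mb X)$. Multiplying (\ref{eq:ext}) on both sides by $\mb T^{-1/2}$ shows that
\[
\W(\Y,\mb X,\mb T)=\W(\mb T^{-1/2}\Y,\mb T^{-1/2}\mb X,\I_N).
\]
Since $\mathcal B$ is invariant, (\ref{eq:gen}) follows.

\subsubsection{Theorem \ref{th:main} and Corollary \ref{cor}}
For part a, it is enough to determine the terms $w_{ik}\y_i\y_i^\dagger$. Indeed,
\begin{equation}\label{eq:scale}
\phi(d_{ik})=\tfrac1N\tr\big[\CN(\rho_k)^{-1}w_{ik}\y_i\y_i^\dagger\big]
\end{equation}
then determines $d_{ik}$, hence $w_{ik}$ and $\y_i\y_i^\dagger$.

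Let $n\le N$; we may take $k=2$. Almost every $\Y$ has rank $n$, and so does any data matrix with the same $\mb A_1$. For each such matrix, $\mb A_2\mb A_1^+=\Y\diag(w_{i2}/w_{i1})\Y^+$. If the ratios are distinct, this determines the lines spanned by the $\y_i$, and the terms of (\ref{eq:A}) follow by linear independence. By analyticity and symmetry, it remains to find one $\Y$ for which two ratios differ. For orthogonal samples, $w_{ij}=\omega_j(\|\y_i\|^2)$, where
\[
\omega_j(s)=u\Big(\frac{s/N}{\rho_j+(1-\rho_j)\omega_j(s)s/n}\Big).
\]
The ratio $\omega_2(s)/\omega_1(s)$ tends to $1$ as $s\downarrow0$. Since $u$ is injective, it can equal $1$ only if $\omega_1(s)s/n=1$, which fails for small $s$. So the ratio is not constant. When the first estimator is replaced by the SCM, the ratio is $\omega_2(s)$, which is less than its limit $u(0)$ and again not constant.

Now let $n>N$ satisfy (\ref{eq:range}). Lemma \ref{le:rigid} and Proposition \ref{pr:generic} show that $(\Y,\W(\Y))$ is rigid for almost every $\Y$. The matrices (\ref{eq:A}) are the slices of its tensor, so they determine its terms. For the version with the SCM, take for $\mathcal B$ the set of pairs that are non-rigid once the first column of $\W$ is replaced by ones. Rigidity is unaffected by the rescalings $(\y_i,\w_i)\mapsto(s_i^{-1/2}\y_i,s_i\w_i)$, $s_i>0$. If $\mathcal B$ had positive measure, these would produce a set of non-rigid pairs of positive measure. So $\mathcal B$ is null, and Proposition \ref{pr:generic} applies again.

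For part b with $k=1$, let $\Z=\CN(\rho_1)$. As $\phi$ is strictly increasing, $\chi(\y)=u(\frac1N\y^\dagger\Z^{-1}\y)^{1/2}\y$ is a homeomorphism of $\K^N$ onto an open set. Multiply $[\chi(\y_1),\chi(\y_2)]$ on the right by a small rotation and apply $\chi^{-1}$ to each column. This preserves $\sum_i\chi(\y_i)\chi(\y_i)^\dagger$, so $\Z$ still solves (\ref{eq:def}). If $\y_1,\y_2$ are independent, we obtain a continuum of inequivalent data matrices.

If $n>k(N+1)/2$, regard the $k$ matrices as an analytic function of $(\y_i\y_i^\dagger)_{i\le n}$. The domain and target have dimensions $nN>kN(N+1)/2$ in the real case, and $n(2N-1)>kN^2$ in the complex case. The rank of the derivative is locally constant outside a null set, so almost every point lies on a fiber of positive dimension.

Corollary \ref{cor} follows because, for large $N$, (\ref{eq:range}) holds if $k>2/c$, while $n>k(N+1)/2$ if $k<2/c$.

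\subsubsection{Proposition \ref{pr:alg}}
We verify the two conditions on which the method of \cite{DL} relies. By analyticity, one example is enough for each.

First, $\W(\Y)$ is invertible almost everywhere. Take $\y_i=\sqrt{\delta s_i}\,\e_1$ with distinct $s_i>0$. Then $w_{ij}=u(s_i\delta\mu_j(\delta))$, where $\mu_j(\delta)=\frac1N[\CN(\rho_j)^{-1}]_{11}\to1/(N\rho_j)$. Being bounded and nonconstant, $u$ is not a polynomial. A relation $\sum_i\beta_iu(s_iz)=0$ thus forces $\sum_i\beta_is_i^\nu=0$ for infinitely many $\nu$, and so $\beta_i=0$ for all $i$. Lemma \ref{le:det} applies.

Second, let $\bm\Pi$ be the orthogonal projection onto the antisymmetric tensors, and $\y\wedge\y'=\bm\Pi(\y\otimes\y')$. The matrices $\mb H_{il}=(\y_i\wedge\y_l)(\y_i\wedge\y_l)^\dagger$, $i<l$, are independent almost everywhere. To see this, take a graph with $N$ vertices, $n$ edges and no cycle of length $3$ or $4$. It exists for large $N$, since incidence graphs of projective planes provide of order $N^{3/2}$ edges. Use the samples $\e_a+\e_b$, one for each edge $ab$. For disjoint edges $ab$ and $pq$, the entry $(\{a,p\},\{b,q\})$ is nonzero only in the matrix of this pair, as the other candidate $\{aq,bp\}$ would close a $4$-cycle. Pairs of disjoint edges thus have zero coefficients in any relation. Among the remaining pairs, the entry $(\{a,b\},\{a,p\})$ isolates $\{ab,ap\}$, as there are no triangles.

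For real symmetric $\bm\Xi$, we have
\[
\sum_{j,j'}\Xi_{jj'}\bm\Pi(\mb A_j\otimes\mb A_{j'})\bm\Pi=2\sum_{i<l}(\W\bm\Xi\W^T)_{il}\mb H_{il}.
\]
The kernel of the known linear map on the left consists of the matrices $\W^{-1}\bm\Delta\W^{-T}$ with $\bm\Delta$ diagonal. For two random elements $\bm\Xi_1,\bm\Xi_2$ of this kernel, the eigenvectors $\mb v$ of $\bm\Xi_1\bm\Xi_2^{-1}$ are almost surely the columns of $\W^{-1}$, up to scale. The corresponding sums $\sum_jv_j\mb A_j$ are nonzero multiples of the $\y_i\y_i^\dagger$. These are independent, since the $\mb H_{il}$ are. Expanding $\mb A_k$ in them gives $w_{ik}\y_i\y_i^\dagger$, and (\ref{eq:scale}) completes the recovery.

\subsection{Proofs of the results in Section \ref{sec:prec}}\label{app:prec}
Since $c>1$, there are constants $0<s_-<s_+$ such that the event $\mathcal G$, on which all $n$ singular values of $\mb L=\Y/\sqrt n$ lie in $[s_-,s_+]$, has probability tending to one \cite{DS}. On $\mathcal G$, the quantities $\|\y_i\|^2/n$ and $d_i$ lie in a fixed compact subset of $(0,\infty)$, and Lemma \ref{le:contr} holds with a fixed $\kappa<1$. Constants in $O(\cdot)$ are uniform on $\mathcal G$.

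\subsubsection{Spacing and spread of the weights}
\begin{lemma}\label{le:gap}
For $i\ne l$ and $\delta>0$, $\mathbb P(\mathcal G,\ |w_i-w_l|\le\delta)=O(\sqrt N\delta)$.
\end{lemma}
\begin{proof}
Take $i=1$. Condition on the other samples and on the direction of $\mb C_N^{-1/2}\y_1$. The remaining variable $\tau=\log\|\mb C_N^{-1/2}\y_1\|^2$ has density $e^{N\tau-e^\tau}/\Gamma(N)\le\sqrt N$. Let $\bm\ell=(\log d_i)_i$, and let dots denote derivatives in $\tau$. Then
\[
\dot{\bm\ell}=\e_1-\mb M(\dot\x+\e_1),\qquad\dot\x=-\bm\Theta\dot{\bm\ell}.
\]
The vector $\mb q=\e_1-\dot{\bm\ell}$ thus satisfies $\mb q=\mb M(\bm\Theta\mb q+(\I-\bm\Theta)\e_1)$. The Neumann series shows that its entries are nonnegative. Moreover, $\|\mb q\|_\infty\le\kappa\max\{1,\|\mb q\|_\infty\}$, so $\|\mb q\|_\infty\le\kappa$. Therefore
\[
\dot\ell_1-\dot\ell_l=1-q_1+q_l\ge1-\kappa
\]
on the interval of values of $\tau$ for which $\|\SN\|\le s_+^2$. On $\mathcal G$, $|w_1-w_l|\le\delta$ implies $|\ell_1-\ell_l|=O(\delta)$, because $u'<0$. This confines $\tau$ to an interval of length $O(\delta)$.
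\end{proof}

Entrywise concentration \cite{RKN} would give the next bound up to a logarithm, which we need to avoid.

\begin{lemma}\label{le:spread}
There is a random scalar $\bar d$ such that $\sum_i(d_i-\bar d)^2=O_P(1)$.
\end{lemma}
\begin{proof}
By the intermediate value theorem, there is a smallest $w_0\in(0,u(0)]$ with $w_0=u(\bar d)$, where
\[
\bar d=\tfrac1N\tr\SN\Z_0^{-1},\qquad\Z_0=(1-\rho)w_0\SN+\rho\I_N .
\]
Given $\SN$, the law of $\mb G^0=\frac1N\Y^\dagger\Z_0^{-1}\Y$ is invariant under unitary conjugation. Its normalized trace is $\bar d$ and its norm is bounded when $\|\SN\|$ is. Each diagonal entry is thus a bounded quadratic form in a uniform unit vector, and concentration on the sphere gives, for a constant $C$,
\begin{equation}\label{eq:conc}
\mathbb P\big(|G^0_{ii}-\bar d|>s\mid\SN\big)\le2e^{-ns^2/C}.
\end{equation}
Put $\x^0=(\log w_0)\mb1$ and $\mb r(\x)=\bm\ell(\x)-(\log\bar d)\mb1$. By (\ref{eq:conc}), $\|\mb r(\x^0)\|_2=O_P(1)$ and $\|\mb r(\x^0)\|_\infty=o_P(1)$. Since $\log w_0=\psi(\log\bar d)$, we have $|\Phi_i(\x)-x^0_i|\le|r_i(\x)|$ for all $\x$. In particular, (\ref{eq:resid}) gives $\|\x^\star-\x^0\|_\infty=o_P(1)$.

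On the segment from $\x^0$ to $\x^\star$, the entries $P_{ii}=(1-\rho)c_Ne^{x_i+\ell_i(\x)}$ are consequently equal up to a uniform factor $1+o_P(1)$. The column sums of $\mb M$ are then at most $\kappa+o_P(1)$. Together with the row sums, this gives $\|\mb M\|\le\kappa+o_P(1)$. Hence
\[
\|\mb r(\x^\star)\|_2\le\|\mb r(\x^0)\|_2+(\kappa+o_P(1))\|\x^\star-\x^0\|_2\le O_P(1)+(\kappa+o_P(1))\|\mb r(\x^\star)\|_2,
\]
and the lemma follows.
\end{proof}

\subsubsection{Theorem \ref{th:prec}, part a}
Write $\eta=\eta_N$ and work on $\mathcal G$. By Weyl's inequality, $\|\tilde{\mb L}\tilde{\mb L}^\dagger-\mb L\mb L^\dagger\|\le2\eta$. The matrix $\mb H=\mb L^+\tilde{\mb L}$ thus satisfies $\mb H\mb H^\dagger=\I_n+O(\eta)$ and $\tilde{\mb L}\mb H^\dagger=\mb L+O(\eta)$. By the polar decomposition, $\tilde{\mb L}\mb O=\mb L+O(\eta)$ for a unitary $\mb O$. Replacing $\tilde{\mb L}$ by $\tilde{\mb L}\mb O$ does not change the possible outputs, so we may assume that $\mb O=\I_n$. Then
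\[
(1-\rho)^{-1}\tilde{\mb L}^+(\tilde{\mb C}-\rho\I_N)\tilde{\mb L}^{+\dagger}=\diag(w_i)+\mb E,\qquad\|\mb E\|=O(\eta).
\]
Order the columns $\tilde{\mb u}_i$ of $\tilde{\mb U}$ so that the $i$-th eigenvalue is within $\|\mb E\|$ of $w_i$. Then $\|(\diag(w_l)-w_i\I_n)\tilde{\mb u}_i\|\le2\|\mb E\|$. With $g_i=\min_{l\ne i}|w_i-w_l|$, the component of $\tilde{\mb u}_i$ orthogonal to $\e_i$ has norm at most $2\|\mb E\|/g_i$. After adjusting phases,
\begin{equation}\label{eq:err}
\|\hat\y_i-\y_i\|/\|\y_i\|=O(\eta/g_i).
\end{equation}

By Lemma \ref{le:gap}, $\mathbb P(\mathcal G,\ g_i\le\delta)=O(N^{3/2}\delta)$. For $\delta=(\eta N^{-3/2})^{1/2}$, a fraction $o_P(1)$ of the indices have $g_i\le\delta$, and (\ref{eq:err}) is $o(1)$ for all the others. The overlap therefore tends to one. If $N^{5/2}\eta\to0$, take $\delta=(\eta N^{-5/2})^{1/2}$ and a union bound over $i$. These bounds are uniform over (\ref{eq:noise}).

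Finally, if $\tilde{\mb S}$ and $\tilde{\mb C}$ are the SCM and the M-estimator of some $\Y'$, then $\Y'$ is itself a possible output, with $\tilde{\mb L}=\Y'/\sqrt n$ and $\tilde{\mb U}=\I_n$.

\subsubsection{Theorem \ref{th:prec}, part b}
We may assume that $\eta\le1/N$. Let $\delta=\eta/C_0$, for a constant $C_0\ge1$ to be chosen. Cut the real line into intervals of length $\delta$, and group the indices into blocks according to the interval that contains $d_i$. We will mix the samples within each block.

Let $\mb G=\frac1N\Y^\dagger\CN(\rho)^{-1}\Y$. For a block $B$, diagonalize the principal submatrix as $\mb G_{BB}=\mb V\bm\Lambda\mb V^\dagger$, and put $\mb U_B=\mb V\bm\Omega\mb F$. Here $\mb F$ is the unitary Fourier matrix of size $|B|$, and $\bm\Omega$ is diagonal with independent uniform phases. Let $\mb U$ be the block-diagonal matrix so obtained, and $\Y'=\Y\mb U$. Then $\Y'$ has the same SCM as $\Y$. All diagonal entries of $\mb U_B^\dagger\mb G_{BB}\mb U_B=\mb F^\dagger\bm\Lambda\mb F$ equal the average $d_B$ of the $d_i$ over $B$. Thus
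\begin{equation}\label{eq:flat}
\tfrac1N\y_i'^\dagger\CN(\rho)^{-1}\y_i'=d_B,\qquad i\in B .
\end{equation}

Give $\y_i'$ the trial weight $w'_i=u(d_B)=w_i+O(\delta)$. Since $\diag(w_i')$ commutes with $\mb U$,
\[
\tfrac{1-\rho}n\Y'\diag(w_i')\Y'^\dagger+\rho\I_N=\tfrac{1-\rho}n\Y\diag(w_i')\Y^\dagger+\rho\I_N=\CN(\rho)+O(\delta).
\]
With (\ref{eq:flat}), this shows that the trial log-weights have residual $O(\delta)$ in the fixed-point equation of $\Y'$. By (\ref{eq:resid}), the true weights of $\Y'$ are $w_i'+O(\delta)$. Its M-estimator is therefore $\CN(\rho)+O(\delta)$, which is within $\eta$ of $\CN(\rho)$ if $C_0$ is large enough. This holds for every choice of phases.

It remains to bound the overlap. Put $R=(\delta N^{3/2})^{1/3}$, so that $R\to\infty$ and $R=o(N)$. Let $J$ be the union of the blocks with fewer than $R$ elements. By Lemma \ref{le:spread}, only $O_P(N/R^2)$ indices have $|d_i-\bar d|>R/\sqrt N$. The others occupy at most $2R/(\delta\sqrt N)+2$ blocks. Hence
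\[
|J|\le O_P(N/R^2)+2N/R+2R=o_P(n).
\]
With $\bm\Gamma=\Y^\dagger\Y/n$, we have $\ov(\Y,\Y')\le s_-^{-4}\frac1n\sum_i\max_l|(\bm\Gamma\mb U)_{il}|^2$. The columns in $J$ contribute at most $|J|\|\bm\Gamma\|^2/n$ to the last average. For $l\in B$, the entry $(\bm\Gamma\mb U)_{il}$ is a combination of independent phases whose squared coefficients sum to $\|\bm\Gamma_{iB}\|^2/|B|$, where $\bm\Gamma_{iB}$ is the $i$-th row restricted to $B$. Its fourth absolute moment is at most $2\|\bm\Gamma_{iB}\|^4/|B|^2$. Averaging over the phases,
\[
\mathbb E_{\bm\Omega}\max_{l\notin J}|(\bm\Gamma\mb U)_{il}|^2\le\Big(\sum_{|B|\ge R}\frac{2\|\bm\Gamma_{iB}\|^4}{|B|}\Big)^{1/2}\le\sqrt{2/R}\,\|\bm\Gamma\|^2 .
\]
Some choice of phases therefore gives $\ov(\Y,\Y')=O(|J|/n+R^{-1/2})=o_P(1)$.

\subsection{Proofs of the results in Section \ref{sec:huber}}\label{app:huber}
\subsubsection{Proposition \ref{pr:huber}}
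It suffices to treat one value of $\rho$. For part a, put $\mb R=(1-\rho)K\SN+\rho\I_N$ and $r=\min\{N,n\}=KN$. Let $\mu_1,\ldots,\mu_r$ be the $r$ largest eigenvalues of $K\SN$, which are bounded with probability tending to one. We have the standard estimates $\frac1N\tr\SN=1+o_P(1)$ and $\frac1N\tr\SN^2=\frac1N\tr\mb C_N^2+c_N+o_P(1)$. The $\mu_a$ thus have mean $1+o_P(1)$ and variance at least $K(1+c_N)-1-o_P(1)=\min\{c,1/c\}-o_P(1)$. Consequently,
\[
\frac1N\tr\SN\mb R^{-1}=\frac1r\sum_{a=1}^r\Big(1+\rho(\mu_a-1)-\frac{\rho(1-\rho)(\mu_a-1)^2}{(1-\rho)\mu_a+\rho}\Big)\le1-2\xi
\]
with probability tending to one, for a constant $\xi>0$. The argument for (\ref{eq:conc}), which is valid for every $c$, gives $\max_i\frac1N\y_i^\dagger\mb R^{-1}\y_i\le1-\xi$. All weights at $\mb R$ then equal $K$, so $\mb R$ solves (\ref{eq:def}).

For part b, apply this bound to the $n-m$ legitimate samples, with their own SCM and calibration, and call $\mb R'$ the resulting matrix. The constant $\xi$ can be chosen uniformly for $\epsilon\le1/2$. Let $\mb R^0=(1-\rho)K\SN^0+\rho\I_N$, so that $\mb R^0\succeq(1-\epsilon_n)\mb R'$. If $\epsilon<\xi$, all legitimate samples have distance less than $1$ relative to $\mb R^0$, with probability tending to one. The right-hand side of (\ref{eq:def}) is then at least $\mb R^0$ at $\Z=\mb R^0$. It is also bounded, continuous and nondecreasing in $\Z$. Its iterates from $\mb R^0$ increase to $\CN(\rho)$, so $\CN(\rho)\succeq\mb R^0$ and $d_i<1$ for $i>m$.

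Let $\Y_o=[\y_1,\ldots,\y_m]$, and let $\lambda$ be the smallest eigenvalue of $\Y_o^\dagger\Y_o/n$. If $\epsilon<c/4$, then $\lambda\ge\lambda_0c/5$ with probability tending to one \cite{DS}. From $\CN(\rho)\preceq\|\mb R^0\|\I_N+\frac{(1-\rho)K}n\Y_o\Y_o^\dagger$ and $Kc_N\le1$, we get
\[
d_i\ge\frac{\lambda}{c_N\|\mb R^0\|+(1-\rho)\lambda},\qquad i\le m .
\]
This exceeds $1$ when $\lambda_0$ is large enough.

\subsubsection{Theorem \ref{th:huber}}
The set $\mathcal E$ is open by Lemma \ref{le:contr}. On it, Huber's estimator is the solution of (\ref{eq:ext}) with $u=u_{\rm M\text{-}Tyler}$, weighted samples $\Y_o$, $\mb X=\sqrt K[\y_{m+1},\ldots,\y_n]$ and $\mb T=\I_N$.

For part a, the legitimate samples cancel in the differences
\[
\mb A_j-\mb A_1=\sum_{i\le m}(w_{ij}-w_{i1})\y_i\y_i^\dagger,\qquad j=2,\ldots,k .
\]
Let $\mathcal B$ be the set of $(\Y_o,\W)$ for which $(\Y_o,[w_{ij}-w_{i1}]_{j\ge2})$ is not rigid. We have $k-1\ge2$ and $m/N\to\epsilon/c<(k-1)/2$, so Lemma \ref{le:rigid} shows that $\mathcal B$ is null for large $N$. By (\ref{eq:gen}), almost every $\Y\in\mathcal E$ avoids it.

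Let $\Y'\in\mathcal E$ have the same estimators as such a $\Y$. After reordering its outliers, rigidity gives $\y_i'\y_i'^\dagger=s_i\y_i\y_i^\dagger$ with $s_i>0$, and $s_i(w'_{ij}-w'_{i1})=w_{ij}-w_{i1}$. Moreover, $d_{ij}\ne d_{i1}$ for some $j$, as the terms are nonzero. Since $d'_{ij}=s_id_{ij}$,
\[
s_i(w'_{ij}-w'_{i1})=K(1+t)(d_{i1}-d_{ij})\frac{s_i^2}{(t+s_id_{ij})(t+s_id_{i1})} .
\]
The right-hand side is strictly monotone in $s_i$ and equals $w_{ij}-w_{i1}$ at $s_i=1$. Hence $s_i=1$. The outliers and their weights agree, and so does $nK\SN^0=\mb A_1-\sum_{i\le m}w_{i1}\y_i\y_i^\dagger$.

For part b, we have $n-m\ge N$ for large $N$, so $\Y\mapsto((\y_i\y_i^\dagger)_{i\le m},\SN^0)$ is a submersion almost everywhere. Through (\ref{eq:ext}), the estimators are an analytic function of its value. As $m>(k-1)(N+1)/2$, the dimension count of Theorem \ref{th:main}.b shows that this function has a fiber of positive dimension through almost every point. Nearby points of the fiber lift to $\mathcal E$. Their outliers differ, because the outliers and $\CN(\rho_1)$ determine $\SN^0$.

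For part c, such a multiplication preserves $\SN^0$ and keeps the legitimate distances relative to each $\CN(\rho_j)$ below $1$. The same matrices therefore solve (\ref{eq:def}).

\begin{thebibliography}{99}
\bibitem{LW} O. Ledoit and M. Wolf, ``A well-conditioned estimator for large-dimensional covariance matrices,'' \emph{J. Multivar. Anal.}, vol. 88, 2004.
\bibitem{Maronna} R. A. Maronna, ``Robust M-estimators of multivariate location and scatter,'' \emph{Ann. Stat.}, vol. 4, 1976.
\bibitem{Tyler87} D. E. Tyler, ``A distribution-free M-estimator of multivariate scatter,'' \emph{Ann. Stat.}, vol. 15, 1987.
\bibitem{OT} E. Ollila and D. E. Tyler, ``Regularized M-estimators of scatter matrix,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{CPS} R. Couillet, F. Pascal, and J. W. Silverstein, ``Robust estimates of covariance matrices in the large dimensional regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
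\bibitem{CM} R. Couillet and M. R. McKay, ``Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators,'' \emph{J. Multivar. Anal.}, vol. 131, 2014.
\bibitem{MCM} D. Morales-Jimenez, R. Couillet, and M. R. McKay, ``Large dimensional analysis of robust M-estimators of covariance with outliers,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015.
\bibitem{AMMC} N. Auguin, D. Morales-Jimenez, M. R. McKay, and R. Couillet, ``Large-dimensional behavior of regularized Maronna's M-estimators of covariance matrices,'' arXiv:1804.09912, 2018.
\bibitem{LC} C. Louart and R. Couillet, ``A concentration of measure and random matrix approach to large dimensional robust statistics,'' arXiv:2006.09728, 2020.
\bibitem{RKN} E. Romanov, G. Kur, and B. Nadler, ``Tyler's and Maronna's M-estimators: Non-asymptotic concentration results,'' arXiv:2206.10167, 2022.
\bibitem{ICS} D. E. Tyler, F. Critchley, L. D\"umbgen, and H. Oja, ``Invariant co-ordinate selection,'' \emph{J. R. Stat. Soc. B}, vol. 71, 2009.
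\bibitem{Tyler10} D. E. Tyler, ``A note on multivariate location and scatter statistics for sparse data sets,'' \emph{Stat. Probab. Lett.}, vol. 80, 2010.
\bibitem{DN} I. Dinur and K. Nissim, ``Revealing information while preserving privacy,'' in \emph{Proc. PODS}, 2003.
\bibitem{Haim} N. Haim, G. Vardi, G. Yehudai, O. Shamir, and M. Irani, ``Reconstructing training data from trained neural networks,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{WLL} Z. Wang, J. D. Lee, and Q. Lei, ``Reconstructing training data from model gradient, provably,'' in \emph{Proc. AISTATS}, 2023.
\bibitem{Shen} Y. Shen, Z. Wang, J. Qian, and Q. Lei, ``Data reconstruction: Identifiability and optimization with sample splitting,'' arXiv:2602.08723, 2026.
\bibitem{Kruskal} J. B. Kruskal, ``Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics,'' \emph{Linear Algebra Appl.}, vol. 18, 1977.
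\bibitem{Strassen} V. Strassen, ``Rank and optimal computation of generic tensors,'' \emph{Linear Algebra Appl.}, vol. 52/53, 1983.
\bibitem{AB} H. Abo and M. C. Brambilla, ``Secant varieties of Segre--Veronese varieties $\mathbb P^m\times\mathbb P^n$ embedded by $\mathcal O(1,2)$,'' \emph{Exp. Math.}, vol. 18, 2009.
\bibitem{MM} A. Massarenti and M. Mella, ``Bronowski's conjecture and the identifiability of projective varieties,'' \emph{Duke Math. J.}, vol. 173, 2024; arXiv:2210.13524.
\bibitem{Harshman} R. A. Harshman, ``Foundations of the PARAFAC procedure,'' \emph{UCLA Working Papers in Phonetics}, vol. 16, 1970.
\bibitem{DL} L. De Lathauwer, ``A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 28, 2006.
\bibitem{Zak} F. L. Zak, \emph{Tangents and Secants of Algebraic Varieties}. American Mathematical Society, 1993.
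\bibitem{CC} L. Chiantini and C. Ciliberto, ``Weakly defective varieties,'' \emph{Trans. Amer. Math. Soc.}, vol. 354, 2002.
\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1. North-Holland, 2001.
\end{thebibliography}
\end{document}
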